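# Learning Functions: When Is a Forest Better Than a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar, Liao and Poggio model a deep network as a binary tree with $n$ units at each node. They prove the rate $n^{-r/2}$ for compositional functions of smoothness $r$, and they describe the tree as a universal approximator. We find the limits of both statements in the uniform norm, with no restriction on the weights. A suitable activation doubles the exponent, and none does better: every continuous activation leaves an error of at least $c(n\log^2 n)^{-r}$. A single tree is far from universal. A majority vote of trees in $d$ variables can separate every pair of disjoint compact sets if and only if it has at least $2d-3$ members, and a sum of $2d-6$ trees may approximate no better than the zero function.

## 1 Introduction

The binary tree model of Mhaskar, Liao and Poggio (2016) leaves two questions open. The first concerns compositional targets. Their rate holds for any smooth activation that is nowhere a polynomial. For some such activations, a fully connected network of *fixed* size approximates every continuous function. How much can the activation help a tree?

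The second question concerns all other targets. The tree is said there to be universal, but each of its edges carries only one real number, and in the uniform norm the claim fails. How many trees must be combined to repair it?

The argument has three parts.

- On compositional functions, the best exponent over all activations is exactly $r$. The difficulty is that the upper nodes may apply an arbitrary function to the output of a lower node. We show that such a link function cannot improve the exponent of approximation by sums of ridge functions.

- For classification by majority vote, exactly $2d-3$ trees are needed. The lower bound holds for arbitrary continuous functions at the nodes, all chosen with knowledge of the target.

- For regression by sums of trees, Kolmogorov's $2d+1$ terms suffice. We show that this number is optimal up to an additive constant, even if only the sign of the target is required.

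## 2 Previous work

Upper bounds for compositional functions have been extended in many directions (Poggio et al., 2017; Schmidt-Hieber, 2020). The matching lower bounds assume that the parameters depend continuously on the target (DeVore et al., 1989), or that the activation has controlled VC-dimension (Bartlett et al., 2019). For shallow networks, Maiorov (1999) proved a bound that holds for every activation. Maiorov and Pinkus (1999) showed that it is attained, and that no such bound exists for two fully connected hidden layers; see also Yarotsky (2021). We know of no earlier lower bound on the rate of deep tree networks that holds for every activation.

Farhoodi et al. (2019) characterized the analytic functions computed by one tree, and suggested studying approximation by such functions. Kolmogorov (1957) wrote every continuous function on the cube as
$$\sum_{k=1}^{2d+1}g_k\Big(\sum_{i=1}^d\phi_{ki}(x_i)\Big).\tag{1}$$
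Sternfeld (1985) proved that $2d+1$ terms are necessary for *exact* representation with *fixed* inner functions. Vitushkin and Henkin (1967) treated fixed smooth inner functions. Neither result applies when the inner functions are merely continuous and adapt to the target and the accuracy. For approximation, Cheng et al. (2026) showed that the first hidden layer needs $d$ neurons. The need to tell inputs apart cannot give more than this, since the $d$ coordinates already do so.

Our proofs borrow several tools. Annihilating measures go back to the closed paths of Diliberto and Straus (1951); the version for ridge functions appears in Braess and Pinkus (1993). Counting sign patterns of polynomial moments is Maiorov's method. The staggered grids in our upper bound are Kolmogorov's. The Appendix uses the index of Fadell and Husseini (1988) and the invariants of Mùi (1975), with nested configurations of points like those of Hung (1990) and Gromov (2003).

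## 3 Trees and forests

Let $I=[-1,1]$. We write $\|\cdot\|$ for the maximum norm of a function and for the total variation of a signed measure. The image of a measure $\mu$ under a map $u$ is $u_*\mu$.

Fix a rooted binary tree $\mathcal T$ whose $d$ leaves are the input variables, each used once. We assume that the two subtrees below the root have $m_1,m_2\ge2$ leaves, as is the case for the balanced tree with $d\ge4$. A *bottom node* is a node whose two children are leaves. The balanced tree has $d/2$ of them.

A *tree function* is obtained by placing a continuous *constituent* $\mathbb R^2\to\mathbb R$ at each internal node and composing. In particular, it has the form
$$T(x,y)=h(u(x),v(y)),\qquad x\in I^{m_1},\quad y\in I^{m_2}.\tag{2}$$

Let $B_r$ be the set of $h\in C^r(I^2)$ with $\sum_{|\mathbf k|\le r}\|D^{\mathbf k}h\|\le1$, where $r\ge1$ is an integer. Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^n g_i(a_i\cdot p)$ on $\mathbb R^2$, with arbitrary unit vectors $a_i$ and continuous functions $g_i$. We use three classes of tree functions.

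- $W_r$: every constituent, restricted to $I^2$, lies in $B_r$. This is the compositional class of Mhaskar et al.
- $\mathcal D_n(\sigma)$: every constituent is a shallow network with $n$ units and activation $\sigma$.
- $\mathcal D_n^*$: every constituent lies in $\mathcal R_n$. This class contains $\mathcal D_n(\sigma)$ for every continuous $\sigma$.

A *forest* is a list $T_1,\dots,T_K$ of tree functions on $\mathcal T$. For regression we add its members. For classification, $T_k$ votes $+1$ where $T_k\ge0$ and $-1$ elsewhere. A *task* is a pair $(A^+,A^-)$ of disjoint compact subsets of a cube. The forest *solves* the task if a strict majority votes correctly at every point of $A^+\cup A^-$.

## 4 Main results

### 4.1 One tree: the best rate over all activations

The constants in the first theorem depend only on $r$ and $d$.

**Theorem 1.**

(a) *Suppose that $\mathcal T$ has at least $K$ bottom nodes. For every $n\ge2$ there is an $f\in W_r$ such that*
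$$\|f-T_1-\dots-T_K\|\ge c\,(n\log^2n)^{-rK}\qquad\text{for all }T_1,\dots,T_K\in\mathcal D_n^*.$$
*In particular, with $K=1$, one function $f$ satisfies $\operatorname{dist}(f,\mathcal D_n(\sigma))\ge c\,(n\log^2n)^{-r}$ for every continuous $\sigma$.*

(b) *There is an analytic, strictly increasing sigmoid $\sigma_*$ such that $\operatorname{dist}(f,\mathcal D_n(\sigma_*))\le Cn^{-r}$ for all $f\in W_r$.*

Part (b) follows quickly from known results. Part (a) rests on the following statement about level sets.

**Proposition 1.** *For every $n\ge2$ there is an $h\in B_r$ with this property: every $G\in\mathcal R_n$ takes the same value at two points $p,p'\in I^2$ for which $|h(p)-h(p')|\ge c\,(n\log^2n)^{-r}$.*

*Proof.* We work on $Q=[-4,4]^2$ and rescale at the end. Put $\ell=\lceil C_0n\log^2n\rceil$, where $C_0$ is a large absolute constant. Below, $C$ denotes absolute constants that do not depend on $C_0$.

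Fix a smooth $\beta:\mathbb R^2\to[0,1]$ with $\beta(p)=1$ for $|p|\le1/8$ and $\beta(p)=0$ for $|p|\ge1/4$. Put $\beta_z(p)=\beta(\ell(p-z))$. The *plateau* of $z$ is the disc of radius $\rho=1/(8\ell)$ about $z$. Let
$$Z=\ell^{-1}\mathbb Z^2\cap\{|z|\le1/2\},\qquad z_\pm=(\pm3,0),$$
and let $D_0,D_\pm$ be the closed unit discs about $0,z_\pm$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi(4)=1$. For $\varepsilon\in\{\pm1\}^Z$, define
$$b(p)=p_1\chi(p_2)+2\beta_{z_+}(p)-2\beta_{z_-}(p)+\sum_{z\in Z}\varepsilon_z\beta_z(p).$$
The bumps have disjoint supports, so the $C^r$ norm of $b$ is $O(\ell^r)$.

Call $\varepsilon$ *realizable* if some $G\in\mathcal R_n$ satisfies
$$G(p)=G(p')\ \Longrightarrow\ |b(p)-b(p')|<1/4\qquad(p,p'\in Q).\tag{3}$$
It suffices to find an $\varepsilon$ that is not realizable, and then to take $h(p)=c\,\ell^{-r}b(4p)$. So suppose that $G$ satisfies (3).

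*Step 1: $G$ is ordered like $b$.* On the top edge of $Q$ we have $b(t,4)=t$. Put $\psi(t)=G(t,4)$. By (3), the difference $\psi(t')-\psi(t)$ does not vanish on the connected set $\{t'-t\ge1/4\}$. After replacing $G$ by $-G$ if necessary, it is positive there.

The set $R=\{p\in Q:p_2\le1\text{ or }p_1=0\}$ is connected and contains the three discs, and $|b|\le2$ on it. Thus $G(R)$ is an interval that contains $\psi(0)$ and, by (3), omits $\psi(\pm4)$. Hence each $p\in R$ has $G(p)=\psi(t)$ for some $t$, and then $|t-b(p)|<1/4$. It follows that
$$b(p)-b(p')\ge3/4\ \Longrightarrow\ G(p)>G(p')\qquad(p,p'\in R).\tag{4}$$

Apply an increasing affine map to $G$ so that its minimum on $R\cap\{b\ge1\}$ is $1$ and its maximum on $R\cap\{b\le-1\}$ is $-1$. By (4), on $R$ we then have $G>-1$ where $b\ge0$, and $G<1$ where $b\le0$.

*Step 2: $|G|\le C\ell^2$ on $D_0$.* Let $v_i$ be a unit vector orthogonal to the $i$th direction $a_i$ of $G$. For a uniformly random unit vector $\xi$, we have $\Pr(|\xi\cdot v_i|<s)\le s$. So with probability at least $3/4$, all the $|\xi\cdot v_i|$ are at least $1/(4n)$. Also $\mathbb E\min(4n,|\xi\cdot v_i|^{-1})\le1+\log4n$. By Markov's inequality, some $\xi$ satisfies
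$$\sum_i|\xi\cdot v_i|^{-1}\le2n(1+\log4n)\le\ell/4.$$

Put $w_i=v_i/(\ell\,\xi\cdot v_i)$, and put $p_S=\sum_{i\in S}w_i$ for $S\subseteq\{1,\dots,n\}$. Then $|p_S|\le1/4$ and $\xi\cdot p_S=|S|/\ell$. Taking a difference along $w_i$ annihilates the $i$th ridge function, so
$$\sum_S(-1)^{|S|}G(q+p_S)=0\qquad\text{for every }q.\tag{5}$$

The disc of radius $1/4$ is covered by $C\ell^2$ discs of radius $\rho$ with centers in it. We can therefore choose $q$ so that all the points $q+p_S$ lie in $D_+$, and so that $q+p_S$ lies in the plateau of $z_+$ for at least $2^n/(C\ell^2)$ sets $S$.

The support of $\beta_{z_+}$ has diameter less than $1/\ell$. So all the points $q+p_S$ inside it have the same $|S|$, and they enter (5) with the same sign. We have $G>-1$ at these points and $|G|<1$ at all the others. If $A$ is the minimum of $G$ on the plateau, then (5) gives
$$\frac{2^n}{C\ell^2}A-2^n\le2^n.$$
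Hence $A\le2C\ell^2$. Since $b=2$ on the plateau and $b\le1$ on $D_0$, (4) gives $G<A$ on $D_0$. The same argument at $z_-$ gives the lower bound.

*Step 3: counting.* Let $N=\lceil80\,\ell\log\ell\rceil$, and let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. For $z\in Z$, put
$$P_z(p)=\mathsf T_N\big(1+(\rho^2-|p-z|^2)/2\big)^2.$$
This polynomial is nonnegative and has degree $4N$. On $D_0$ it is at most $1$ outside the plateau of $z$. Since $\mathsf T_N(1+s)\ge\frac12(1+\sqrt{2s})^N$, it is at least $e^{N\rho/2}/4\ge\ell^5/4$ when $|p-z|\le\rho/2$. On the plateau we have $\varepsilon_zG\ge1$. By Step 2,
$$\varepsilon_z\int_{D_0}GP_z\ \ge\ \frac{\pi\rho^2\ell^5}{16}-C\ell^2>0.\tag{6}$$

Write $G=\sum_ig_i(a_i\cdot p)$. For the $i$th term, substitute $p=ta_i+sa_i^\perp$ and integrate over $|s|\le\sqrt{1-t^2}$. The odd powers of $s$ vanish, and we obtain
$$\int_{D_0}GP_z=\sum_{i=1}^n\sum_{j=0}^{4N}c_{z,j}(a_i)\,y_{ij},\qquad y_{ij}=\int_{-1}^1g_i(t)\,t^j\sqrt{1-t^2}\,dt.$$
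Here the $c_{z,j}$ are fixed polynomials of degree at most $4N$. By (6), every realizable $\varepsilon$ is therefore a sign pattern of $|Z|$ fixed polynomials, of degree at most $4N+1$, in the $n(4N+3)$ variables $(a_i,y_{ij})$.

Warren (1968) proved that $M$ polynomials of degree at most $\Delta$ in $N'\le M$ real variables have at most $(4e\Delta M/N')^{N'}$ sign patterns without zeros. The number of realizable $\varepsilon$ is thus at most $\exp(Cn\ell\log^2\ell)$. Since $|Z|\ge\ell^2/C$, this is less than $2^{|Z|}$ when $C_0$ is large. $\square$

*Proof of Theorem 1.* (a) Choose $K$ bottom nodes and place at each the function $h$ of Proposition 1. At every other node, place $z_1z_2/4$ if both of its subtrees contain a chosen node, $z_i/4$ if only the $i$th does, and $0$ otherwise. These constituents lie in $B_r$. The resulting $f\in W_r$ is the product of the $K$ copies of $h$ and a constant that is at least $4^{-d}$.

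Let $G_k\in\mathcal R_n$ be the constituent of $T_k$ at the $k$th chosen node, and let $p_k,p_k'$ be the points that Proposition 1 supplies for it. Fix the remaining variables, and consider the measure $\bigotimes_k(\delta_{p_k}-\delta_{p_k'})$, which has norm $2^K$. It annihilates each $T_k$, because $T_k$ depends on the $k$th pair of variables only through $G_k$. Its integral against $f$ has absolute value at least $c\,(n\log^2n)^{-rK}$. This proves (a).

(b) Maiorov and Pinkus (1999) constructed an analytic, strictly increasing sigmoid $\sigma_*$ with the following property. On a ball, every sum of $j$ continuous ridge functions is a uniform limit of shallow networks with $3j$ units.

A bivariate polynomial of degree less than $j$ lies in $\mathcal R_j$. By Jackson's theorem, each constituent of $f$ is therefore within $Cn^{-r}$ of a network with $n$ units. After multiplication by $1-O(n^{-r})$, this network maps $I^2$ into $I$. The constituents are $1$-Lipschitz for the maximum norm, so the errors add along paths of the tree. $\square$

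Both the norm and the bound on $K$ matter in part (a). Every term of (1) lies in $\mathcal D_2^*$, so sums of $2d+1$ networks from $\mathcal D_6(\sigma_*)$ are dense in $C(I^d)$.

In $L^p$ with $p<\infty$, a single such network suffices. Let $\phi$ be continuous and take the values $0,\dots,M-1$ on $M$ short intervals that fill most of $I$. Then $\sum_iM^{i-1}\phi(x_i)$ identifies the cell containing $x$, outside a set of small measure, and the root can look up the value of the target.

### 4.2 Many trees: the size of a universal vote

We now allow arbitrary targets and arbitrary continuous constituents.

**Theorem 2.** *A majority vote of $K$ tree functions can solve every task in $I^d$ if and only if $K\ge2d-3$. More precisely:*

(a) *For every task, every $K$ and every continuous non-polynomial $\sigma$, there are $K$ networks in $\bigcup_n\mathcal D_n(\sigma)$ of which at most $d-2$ vote wrongly at any point of $A^+\cup A^-$.*

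(b) *There is an $f\in C(I^d)$ with $\|f\|=1$ such that no forest of at most $2d-4$ tree functions solves the task $A^\pm=\{f=\pm1\}$.*

(c) *For the same $f$, every sum $S$ of at most $2d-6$ tree functions satisfies $\|f-S\|\ge1$. Moreover, $fS\le0$ at some point of $A^+\cup A^-$.*

The lower bounds use the next proposition, which is proved in the Appendix. It supplies an annihilating measure whose sign is prescribed exactly by one of finitely many functions, all fixed in advance.

**Proposition 2.** *For every $m\ge2$ there is a finite subset $\Phi_m$ of the unit ball of $C(I^m)$ with the following property. For any $u_0,\dots,u_{2m-3}\in C(I^m)$, there are a $\varphi\in\Phi_m$ and a signed measure $\mu$ such that*
$$\int\varphi\,d\mu=\|\mu\|=1,\qquad\|(u_0)_*\mu\|<1,\qquad(u_k)_*\mu=0\quad(1\le k\le2m-3).$$

*Proof of Theorem 2.* (a) Let $\delta$ be smaller than the distance between $A^+$ and $A^-$ in the maximum norm. Choose pairwise disjoint sets $O_1,\dots,O_K\subset I$, each a finite union of open intervals, such that $I\setminus O_k$ consists of at most $M$ closed intervals of length at most $\delta$. Let $\phi_k$ be continuous and take distinct constant values in $\{0,\dots,M-1\}$ on these closed intervals. Put
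$$u_k(x)=\frac{x_1}3+\sum_{i=2}^{m_1}M^{i-2}\phi_k(x_i),\qquad v_k(y)=\frac{y_1}3+\sum_{i=2}^{m_2}M^{i-2}\phi_k(y_i).$$
Additive functions can be computed on any subtree.

Let $\Omega_k$ be the compact set on which none of the $d-2$ coordinates other than $x_1,y_1$ lies in $O_k$. On $\Omega_k$, the pair $(u_k,v_k)$ determines the input to within $\delta$. Hence $A^+\cap\Omega_k$ and $A^-\cap\Omega_k$ have disjoint compact images under $(u_k,v_k)$. Choose a continuous $h_k$ equal to $+1$ and $-1$ on these images. Then $h_k(u_k,v_k)$ votes correctly on $\Omega_k$.

Each coordinate lies in at most one $O_k$, so each point misses at most $d-2$ of the sets $\Omega_k$. Finally, shallow networks with activation $\sigma$ are dense on compact sets (Leshno et al., 1993). We may therefore replace the constituents by such networks without changing the votes on $(A^+\cup A^-)\cap\Omega_k$.

(b) The target must be fixed before the forest is known, so we place many test functions side by side. Choose disjoint closed subcubes $X_1,\dots,X_M$ of $I^{m_1}$ and $Y_1,\dots,Y_M$ of $I^{m_2}$. Identify each of them affinely with the whole cube.

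Let $p=|\Phi_{m_1}|\,|\Phi_{m_2}|$. Label each pair $(i,j)$ independently with a uniformly random element $(\varphi_{ij},\psi_{ij})$ of $\Phi_{m_1}\times\Phi_{m_2}$. For given sequences $(\varphi_i)_{i\le M}$ in $\Phi_{m_1}$ and $(\psi_j)_{j\le M}$ in $\Phi_{m_2}$, the probability that no $(i,j)$ has the label $(\varphi_i,\psi_j)$ is $(1-1/p)^{M^2}$. There are $p^M$ choices of the two sequences. For large $M$ we can therefore fix labels such that

> for any sequences $(\varphi_i)$ and $(\psi_j)$, some pair $(i,j)$ has the label $(\varphi_i,\psi_j)$.

Define $f(x,y)=\varphi_{ij}(x)\psi_{ij}(y)$ on $X_i\times Y_j$, and extend $f$ continuously with $\|f\|\le1$.

Now take $2d-5$ tree functions $T_k=h_k(u_k,v_k)$, where $0\le k\le2d-6$.

- On each $X_i$, apply Proposition 2 to $u_0,\dots,u_{2m_1-3}$. This gives $\varphi_i$ and $\mu_i$.
- On each $Y_j$, apply it to $v_0$ and the $2m_2-3$ functions $v_k$ with $k>2m_1-3$. This gives $\psi_j$ and $\nu_j$.

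Choose $(i,j)$ with the label $(\varphi_i,\psi_j)$, and put $\pi=\mu_i\otimes\nu_j$. Then $\int f\,d\pi=\|\pi\|=1$. Consequently $\|f\|=1$, the probability measure $|\pi|$ is carried by $A^+\cup A^-$, and $d\pi=f\,d|\pi|$.

The image of $\pi$ under $(u_k,v_k)$ is $(u_k)_*\mu_i\otimes(v_k)_*\nu_j$. It is zero for $k\ge1$, and it has norm less than $1$ for $k=0$. The vote of $T_k$ is a Borel function of $(u_k,v_k)$ with values $\pm1$. So the sum $F$ of the votes satisfies
$$\int fF\,d|\pi|=\int F\,d\pi<1.$$
If the forest solved the task, we would have $fF\ge1$ on $A^+\cup A^-$, a contradiction.

This settles the size $2d-5$. A successful forest of even size remains successful when one member is deleted. One of smaller odd size can be padded with pairs of opposite constant votes. Thus every size up to $2d-4$ is excluded.

(c) Pad the sum with zeros, write $S=T_1+\dots+T_{2d-6}$, and take $T_0=0$. The measure $\pi$ above satisfies $\int fS\,d|\pi|=\int S\,d\pi=0$ and $\int(f-S)\,d\pi=1$. Both claims follow. $\square$

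The number $d-2$ in part (a) is also exact for large forests. Given any $K\ge2d-5$ trees, apply (b) to $2d-5$ of them. At some point of the task, at least $d-2$ of these are wrong.

## 5 Discussion

The lower bounds hold for every activation because they use only the fact that an edge carries one real number. In Theorem 1(a), the nodes above the bottom level may be arbitrary functions. In Theorem 2, only the form (2) is used, and $u$ and $v$ need not be trees.

Each term of (1) is a tree function. For $d\ge4$, Theorem 2(c) therefore shows that a two-layer Kolmogorov–Arnold network needs width at least $2d-5$ to be universal. This holds even when all of its univariate functions are trained and only the sign of the output is used. Thus the factor two in Kolmogorov's theorem is already required for classification.

Three gaps remain. The bounds for one tree differ by a power of $\log n$. The least number of trees whose sums are dense lies between $2d-5$ and $2d+1$, and we have not determined it. Finally, our proof needs the trees of a forest to split the variables in the same way at the root. We do not know whether different wirings allow a smaller universal forest.

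## References

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Braess, D. and Pinkus, A. (1993). Interpolation by ridge functions. *J. Approx. Theory* 73.

Cheng, Z., Wang, L.-L., and Wang, Z. (2026). Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.

Diliberto, S. and Straus, E. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.* 1.

Fadell, E. and Husseini, S. (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.

Farhoodi, R., Filom, K., Jones, I., and Kording, K. (2019). On functions computed on trees. arXiv:1904.02309.

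Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.

Hung, N. H. V. (1990). The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific J. Math.* 143.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.

Leshno, M., Lin, V., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Maiorov, V. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.

Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25.

Mhaskar, H., Liao, Q., and Poggio, T. (2016). Learning functions: when is deep better than shallow. arXiv:1603.00988.

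Mùi, H. (1975). Modular invariant theory and cohomology algebras of symmetric groups. *J. Fac. Sci. Univ. Tokyo* 22.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B., and Liao, Q. (2017). Why and when can deep, but not shallow, networks avoid the curse of dimensionality: a review. arXiv:1611.00740.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50.

Vitushkin, A. G. and Henkin, G. M. (1967). Linear superpositions of functions. *Uspekhi Mat. Nauk* 22.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Yarotsky, D. (2021). Elementary superexpressive activations. *Proc. ICML*.

## Appendix A. Annihilating measures with prescribed signs

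We first prove a topological lemma in the dimensions $2,3,5,9,\dots$. We then pass to all dimensions, and finally deduce Proposition 2 by duality.

### A.1 Separated configurations

Let $\Gamma=\mathbb F_2^t$, with standard basis $e_1,\dots,e_t$. Write $|\gamma|$ for the number of nonzero coordinates of $\gamma\in\Gamma$.

**Lemma 1.** *Let $t\ge2$, $m=2^{t-2}+1$ and $u_0,\dots,u_{2m-3}\in C(I^m)$. There are points $x_\gamma\in I^m$, $\gamma\in\Gamma$, at mutual distances greater than $4^{-t}$, such that $\mu=\sum_\gamma(-1)^{|\gamma|}\delta_{x_\gamma}$ satisfies*
$$(u_k)_*\mu=0\quad(k\ge1),\qquad\|(u_0)_*\mu\|\le2^t-2.$$

*Proof.* Extend the $u_k$ continuously to $\mathbb R^m$. Let $Z_j$ be the space of maps $z_j:\Gamma\to\mathbb R^m$ that depend only on $\gamma_1,\dots,\gamma_j$ and satisfy $z_j(\gamma+e_j)=-z_j(\gamma)$. The group $\Gamma$ acts on $Z_j$ by translation. Let $S_j\subset Z_j$ be the sphere on which the mean of $|z_j(\gamma)|^2$ is $1$, and let $X=S_1\times\dots\times S_t$. A point of $X$ defines the configuration
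$$x_\gamma=\sum_{j=1}^t4^{-j}z_j(\gamma).$$

For each $j=2,\dots,t$, assign $2^{j-2}$ of the indices $k\ge1$ to level $j$. This uses each of the $2^{t-1}-1=2m-3$ indices once. We impose three sets of equations.

1. For $k$ at level $j$, we require $u_k(x_\gamma)-u_k(x_{\gamma+e_j})=0$ for all $\gamma$.
2. For $2\le j\le t$, the function $\gamma\mapsto|z_j(\gamma)|^2$ minus its mean must vanish.
3. We require $\max_{|\gamma|\text{ even}}u_0(x_\gamma)-\max_{|\gamma|\text{ odd}}u_0(x_\gamma)=0$.

Any solution proves the lemma. The second equations give $|z_j(\gamma)|=1$ for all $j$ and $\gamma$; this is automatic for $j=1$. So the points lie in $I^m$. If $\gamma$ and $\gamma'$ first differ in coordinate $j$, then
$$|x_\gamma-x_{\gamma'}|\ge2\cdot4^{-j}-2\sum_{i>j}4^{-i}>4^{-j}.$$
The first equations cancel all the atoms of $(u_k)_*\mu$ in pairs. The third cancels one pair of atoms of $(u_0)_*\mu$.

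*The obstruction.* The left sides of the equations form a continuous equivariant map from $X$ to a real representation of $\Gamma$. If this map has no zero, then the mod 2 Euler class of the representation vanishes in $H^*_\Gamma(X;\mathbb F_2)$.

We have $H^*(B\Gamma;\mathbb F_2)=\mathbb F_2[\alpha_1,\dots,\alpha_t]$, where the $\alpha_j$ are the coordinate functionals on $\Gamma$. The Euler class of a sum of characters is the product of the corresponding linear forms. Let $\Lambda_i$ be the span of $\alpha_1,\dots,\alpha_i$, and put
$$E_{j,i}=\prod_{\lambda\in\Lambda_i,\ \lambda(e_j)=1}\lambda,\qquad V_i=E_{i,i},\qquad L_i=\prod_{0\ne\lambda\in\Lambda_i}\lambda,\qquad\chi_i=\alpha_1+\dots+\alpha_i.$$

The Euler class of $Z_j$ is $V_j^m$. It is monic in $\alpha_j$, while $V_1,\dots,V_{j-1}$ do not involve $\alpha_j$. So it is not a zero divisor modulo $V_1^m,\dots,V_{j-1}^m$. Successive Gysin sequences then give
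$$H^*_\Gamma(X;\mathbb F_2)=\mathbb F_2[\alpha_1,\dots,\alpha_t]/\mathcal I_t,$$
where $\mathcal I_i$ denotes the ideal $(V_1^m,\dots,V_i^m)$ of $\mathbb F_2[\alpha_1,\dots,\alpha_i]$.

In the first equations, each index at level $j$ contributes the class $E_{j,t}$. The second equations contribute $L_{j-1}$ at level $j$, because $|z_j(\gamma)|$ depends only on $\gamma_1,\dots,\gamma_{j-1}$. The third contributes $\chi_t$. The total Euler class therefore divides $Q_t$, where
$$Q_i=\alpha_1^{\,t-i}\prod_{j=2}^i\chi_j\,L_{j-1}\,E_{j,i}^{\,2^{j-2+t-i}}\qquad(1\le i\le t).$$
It remains to show that $Q_t\notin\mathcal I_t$.

*The computation.* Let $i\ge2$. The factor of $Q_i$ with $j=i$ contains $V_i^{2^{t-2}}=V_i^{m-1}$, so we may write $Q_i=V_i^{m-1}R_i$.

Divide $R_i$ by $V_i=\prod_{\lambda\in\Lambda_{i-1}}(\alpha_i+\lambda)$, as polynomials in $\alpha_i$. By Lagrange interpolation, the coefficient of $\alpha_i^{2^{i-1}-1}$ in the remainder is
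$$\frac1{L_{i-1}}\sum_{\lambda\in\Lambda_{i-1}}R_i\big|_{\alpha_i=\lambda}.\tag{7}$$

For $j<i$, the substitution $\alpha_i=\lambda$ sends $E_{j,i}$ to $0$ if $\lambda(e_j)=1$, and to $E_{j,i-1}^2$ otherwise. Thus only $\lambda=0$ and $\lambda=\alpha_1$ contribute to (7). Their contributions differ only in the factor $\chi_i$, whose two values add up to $\alpha_1$. The factor $L_{i-1}$ of $R_i$ cancels the denominator. Hence (7) equals $Q_{i-1}$.

Suppose that $Q_i\in\mathcal I_i$, and reduce the coefficients modulo $\mathcal I_{i-1}$. Then $V_i^m$ divides $V_i^{m-1}R_i$. Since $V_i$ is monic, it divides $R_i$. So the remainder vanishes modulo $\mathcal I_{i-1}$, which gives $Q_{i-1}\in\mathcal I_{i-1}$.

Thus $Q_t\in\mathcal I_t$ would imply that $Q_1=\alpha_1^{t-1}$ lies in $(\alpha_1^m)$. This is false, since $t-1<2^{t-2}+1=m$. $\square$

### A.2 Adding a variable

Call $(m,J)$ *sufficient* if the following holds. For every finite list of tasks in $I^m$ and every $\theta\in(0,1)$, there are $u_0,\dots,u_J\in C(I^m)$ such that each task on the list admits continuous $g_0,\dots,g_J$ with
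$$|g_0|\le1,\qquad\pm\sum_{k=0}^Jg_k(u_k)>\theta\quad\text{on }A^\pm.\tag{8}$$

For $m=2^{t-2}+1$, the pair $(m,2m-3)$ is not sufficient. To see this, fix a grid of closed cubes of diameter less than $4^{-t}/2$, and list all pairs of disjoint unions of these cubes. For any $u_0,\dots,u_{2m-3}$, the even and odd points of Lemma 1 lie in the two sets of one such task. Integrating (8) against $\mu$ would give $2^t\theta<2^t-2$, which fails for $\theta=1-2^{1-t}$.

**Lemma 2.** *If $(m,J)$ is sufficient, then so is $(m+1,J+2)$.*

*Proof.* Take a finite list of tasks in $I^m\times I$, with variables $(x,s)$, and let $\theta<\theta'<1$. Choose $\delta>0$ so that the two sets of every task are more than $2\delta$ apart in the maximum norm. Let $(\omega_l)$ be a finite continuous partition of unity on $I$, with $\omega_l$ supported within $\delta$ of a point $s_l$.

The projections of the two sets $A^\pm\cap\{|s-s_l|\le\delta\}$ form a task in $I^m$. Apply the hypothesis, with $\theta'$, to all these tasks at once. We may assume that the resulting $u_k$ take values in $[0,1]$. Combining the outer functions with the weights $\omega_l(s)$ gives, for each original task, a function
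$$F(x,s)=\sum_{k=0}^JG_k(u_k(x),s),$$
where the $G_k$ are continuous, $|G_0|\le1$, and $\pm F>\theta'$ on $A^\pm$. We will approximate these finitely many functions $F$ by superpositions of $J+3$ common inner functions $u_0',\dots,u_J',w,s$.

*The inner functions.* Divide the $s$-interval into $N$ equal slots, numbered from $0$. Slot $j$ *serves* the index $k\equiv j\pmod{J+1}$. In a slot that does not serve $k$, put $u_k'=2c+u_k(x)$, where $c$ is the number of earlier slots that served $k$.

Now suppose that slot $j$ serves $k$. Define $c$ in the same way, and write $u=u_k(x)$. Divide the slot into four consecutive phases, each parametrized by $\tau\in[0,1]$, and set:

| Phase | $u_k'-2c$ | $w-2j$ |
|---|---|---|
| 1 | $\max(u,\tau)$ | $\min(u,\tau)$ |
| 2 | $1+\tau$ | $u$ |
| 3 | $2+\min(u,\tau)$ | $\max(u,\tau)$ |
| 4 | $2+u$ | $1+\tau$ |

The formulas agree at the ends of phases and of slots, so $u_k'$ and $w$ are continuous.

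*The outer functions.* Let $s_{k,0}=-1$, and let $s_{k,c}$ be the right end of the $c$th slot that serves $k$. For $v\in[0,1]$, define
$$g_k'(2c+v)=G_k(v,s_{k,c}).$$
If slot $j$ serves $k$ after $c$ earlier such slots, also define $g(2j+v)=g_k'(2c+v)$. Interpolate linearly across the gaps and extend by constants. Then $|g_0'|\le1$.

In slot $j$, write $H=G_k(\cdot,s_{k,c})$ and $H'=G_k(\cdot,s_{k,c+1})$. We have the identity
$$H(\min(u,\tau))+H(\max(u,\tau))=H(u)+H(\tau).$$
It shows that, in every phase, $g_k'(u_k')+g(w)$ is the sum of $H(u)$, a term independent of $x$, and an error of at most $\|H-H'\|$.

All the values $s_{k,c}$ in use at time $s$ lie within $2(J+1)/N$ of $s$. By uniform continuity, the remainder
$$R=F-\sum_kg_k'(u_k')-g(w)$$
satisfies $\sup_{x,s}|R(x,s)-R(0,s)|\to0$ as $N\to\infty$. Take $R(0,\cdot)$ as the outer function of the last inner function $s$. For large $N$, the error is less than $\theta'-\theta$ for every task on the list, and (8) follows. $\square$

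Consequently, $(m,2m-3)$ is not sufficient for any $m\ge2$. Otherwise, repeated use of Lemma 2 would make $(m',2m'-3)$ sufficient for some $m'=2^{t-2}+1\ge m$.

### A.3 Proof of Proposition 2

Fix a list of tasks and a $\theta$ which witness that $(m,2m-3)$ is not sufficient. For each task on the list, choose a continuous $\varphi$ with $\|\varphi\|\le1$ and $\varphi=\pm1$ on $A^\pm$. These functions form $\Phi_m$.

Given $u_0,\dots,u_{2m-3}$, some task on the list has no solution of (8). For this task, the convex sets
$$\mathcal C=\Big\{\sum_kg_k(u_k):|g_0|\le1\Big\},\qquad\mathcal O=\{H\in C(I^m):\pm H>\theta\text{ on }A^\pm\}$$
are disjoint. The set $\mathcal O$ is open and contains the function $\varphi$ of the task. By the Hahn–Banach theorem, there is a signed measure $\mu$ with $\|\mu\|=1$ and
$$\int F\,d\mu\le\int H\,d\mu\qquad(F\in\mathcal C,\ H\in\mathcal O).$$

Since $g_1,\dots,g_{2m-3}$ are unrestricted, $(u_k)_*\mu=0$ for $k\ge1$. Taking $H=\theta'\varphi$ with $\theta<\theta'<1$, and the supremum over $g_0$, gives $\|(u_0)_*\mu\|\le\theta'<1$.

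Finally, let $\psi\in C(I^m)$ with $\|\psi\|\le1$. For every $\lambda\ge0$, the function $\varphi+\lambda(\varphi-\psi)$ lies in $\mathcal O$. Its integral is nonnegative, because $0\in\mathcal C$. Letting $\lambda\to\infty$ gives $\int\varphi\,d\mu\ge\int\psi\,d\mu$. Taking the supremum over $\psi$ yields $\int\varphi\,d\mu=\|\mu\|=1$. $\square$
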